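\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{\textbf{\Large An Elementary Proof of the False-Alarm Approximations\\ for Scan $B$-Statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent\textbf{Abstract:} Scan $B$-statistics detect a change in distribution by comparing recent samples with reference data through a kernel. Li, Xie, Dai and Song modeled these statistics as a Gaussian field and obtained asymptotic formulas for the significance level and the average run length. Their proof rests on a change of measure, a localization theorem, nonlinear renewal theory and Poisson approximation. We give a short, self-contained proof of both formulas that uses none of these tools. We split the false-alarm event according to the location of the maximum, after which a union bound reduces the problem to a random walk. The same splitting, applied to the running means of that walk, gives a first-order differential equation whose solution is the special function in the formulas. The run-length formula is also shown to hold for block sizes as large as a multiple of the squared threshold. An example shows that the Gaussian assumption cannot be removed.

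\medskip
\noindent\textbf{Keywords:} Average run length; Change-point detection; Gaussian maxima; Scan statistics.

\medskip
\noindent\textbf{Subject Classifications:} Primary 62L10; Secondary 60G15, 60G70.
}

\section{INTRODUCTION}

Suppose that we monitor a sequence of independent samples whose distribution may change at an unknown time. A scan procedure computes a two-sample statistic for each candidate time and raises an alarm if one of them exceeds a threshold $b$. To choose $b$, one must know how often this happens when nothing changes. For a fixed sample (offline detection) the relevant quantity is the significance level (SL). For a stream (online detection) it is the average run length (ARL). Both are hard to compute, because neighboring statistics share most of their data.

\citet{Li19} introduced the kernel-based \emph{scan $B$-statistics}. Their main results, Theorems 4.1 and 4.2 of that paper, give the asymptotic SL and ARL under the assumption that the standardized statistics form a Gaussian field. Their proof tilts the measure and then invokes a localization theorem with five hypotheses \citep{Yakir13}, one of which calls for a multivariate local limit theorem. The resulting constant is evaluated by quoting nonlinear renewal theory \citep{Siegmund85}. The ARL requires, in addition, the Chen--Stein method \citep{Arratia89} and uniform integrability.

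In this paper, we prove both theorems from first principles. The starting point is that a maximum is attained at exactly one place. For standard normal variables $V_t$ without ties,
\[
\PP\Big\{\max_t V_t>b\Big\}=\{1-\Phi(b)\}\sum_t \PP\{V_t \text{ is the largest}\mid V_t>b\}.
\]
This identity already has the shape of the SL formula, which is a normal tail times a sum of numbers in $(0,1]$. We show that the two sums match term by term.

Three things keep the argument short. (1) The summands are ordinary probabilities. A union bound localizes them and bounded convergence adds them up, so the ends of the scanning range need no separate estimate. (2) Each variable is compared with $V_t$ rather than with $b$. The law of the overshoot, which is what brings in renewal theory, never appears. (3) The limiting constant is computed by a second use of the same splitting. The ARL then follows from a two-sided inequality for the mean of the stopping time, without finding its distribution.

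\subsection{Related Work}

The classical approach to Gaussian maxima is the double sum method of \citet{Pickands69}. A version for locally stationary fields on a grid is stated in \citet[Theorem 3.16]{Kabluchko07}. That method estimates single blocks and pairs of blocks and then lets the block length grow. Its constant is a limit of exponential moments, which still has to be evaluated. The shortest earlier approach we know conditions on one exceedance, as in \citet{Albin10} for stationary processes and \citet{Hsing96} for stationary triangular arrays. The regression calculation in our Lemma \ref{lem:local} is the standard one from this literature. There the neighbors are compared with the threshold, so the constant involves an exponential overshoot. To reach the SL formula by that route, one must still handle non-stationarity and convert the constant.

Splitting at the location of the maximum is an old device. It gives the density of a Gaussian maximum, as in \citet{CCK15}, and a version with local maxima underlies the bound of \citet{Taylor07}. \citet[Proposition 4]{Dieker14} use it to write the discrete Pickands constant in terms of the probability that a two-sided drifted process peaks at the origin; see also \citet{KW14}. The closest argument we know is that of \citet[proof of Lemma 3.1]{Bisewski21}. To compare two Pickands constants, they split at the maximum and condition on an exceedance there, for a stationary process on a grid with a fixed number of points. We apply the splitting to the whole scanning range at once, so that no Pickands-type theorem is needed.

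Lemma \ref{lem:walk} is the Gaussian case of a formula of \citet{Andersen54} and \citet{Spitzer56}. We include a proof so that no part of the work is left to a citation. Its cyclic-shift step is Spitzer's idea, and the largest running mean that it studies is the first slope of the concave majorant of the walk; see \citet{Abramson11}. Bounds for the ARL of moving-sum charts go back to \citet{Lai74} and \citet{Bohm90}, and separating blocks by gaps is a standard technique. Our contribution is to arrange these ideas into a complete elementary proof.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\Psi=1-\Phi$, and $x_+=\max\{x,0\}$. The relation $f\sim g$ means $f/g\to1$. We use the familiar facts that $\Psi(x)\le e^{-x^2/2}$ for $x\ge0$ and that $\Psi(x)\sim\phi(x)/x$ as $x\to\infty$.

\section{BACKGROUND}

Let $P$ be the null distribution and let $k$ be a symmetric kernel with $\EE[k^2(x,x')]<\infty$ for independent $x,x'\sim P$. The usual choice is the Gaussian radial basis function (RBF) kernel. Put
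\[
h(x,x',y,y')=k(x,x')+k(y,y')-k(x,y')-k(x',y).
\]
Given two blocks $(x_j)$ and $(y_j)$ of equal size, the average of $h(x_j,x_l,y_j,y_l)$ over pairs $j\ne l$ is the unbiased estimator of the squared maximum mean discrepancy \citep{Gretton12}. The $B$-test of \citet{Zaremba13} averages such estimators over disjoint pairs of blocks. A scan $B$-statistic averages them over $N$ reference blocks that share one test block.

\section{SCAN $B$-STATISTICS}

Let $y_j$ denote the test samples and $x_{i,j}$ the samples feeding the $i$-th reference block, $1\le i\le N$. Under the null, all of them are independent with law $P$. For a finite set $J$ of at least two indices, define
\[
Z(J)=\binom{|J|}{2}^{-1}\sum_{j,l\in J,\ j<l}H_{jl},
\qquad
H_{jl}=\frac1N\sum_{i=1}^N h(x_{i,j},x_{i,l},y_j,y_l).
\]
We assume $\sigma^2=\EE[H_{12}^2]>0$ and set $Z'(J)=Z(J)/(\Var[Z(J)])^{1/2}$.

\subsection{Offline Change-Point Detection}

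Number the samples backwards from the most recent one and let $Z_B'=Z'(\{1,\dots,B\})$. The offline test rejects the null when $\max_{2\le B\le B_{\max}}Z_B'>b$.

\subsection{Online Change-Point Detection}

Number the samples in order of arrival. For a block size $B_0\ge2$, let $Z'_{B_0,t}=Z'(\{t-B_0+1,\dots,t\})$. The online procedure stops at
\[
T=\inf\{t\ge1: Z'_{B_0,t}>b\}.
\]

\subsection{Covariance Structure}

The following formulas are due to \citet{Li19}. Appendix \ref{app:cov} derives both in one calculation.

\begin{lemma}[Covariances under the null]\label{lem:cov}
The statistics are centered, and
\begin{align}
\Cov(Z_u',Z_v')&=\sqrt{\frac{u(u-1)}{v(v-1)}}, && 2\le u\le v,\label{eq:covoff}\\
\Cov(Z'_{B_0,t},Z'_{B_0,t+j})&=\Big(1-\frac{j}{B_0}\Big)_+\Big(1-\frac{j}{B_0-1}\Big)_+, && j\ge0.\label{eq:covon}
\end{align}
\end{lemma}

\section{THEORETICAL APPROXIMATIONS}

We work under the \emph{Gaussian assumption} of \citet[Sections 4.1 and 6]{Li19}: each of the families $\{Z_B'\}$ and $\{Z'_{B_0,t}\}$ is taken to be jointly Gaussian, with the means and covariances of Lemma \ref{lem:cov}. Both results involve the special function of \citet{Siegmund85},
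\begin{equation}\label{eq:nu}
\nu(\mu)=\frac{2}{\mu^2}\,\theta(\mu),
\qquad
\theta(\mu)=\exp\Big\{-2\sum_{n=1}^\infty\frac1n\Psi\Big(\frac{\mu\sqrt n}{2}\Big)\Big\},
\qquad \mu>0.
\end{equation}
The series converges uniformly for $\mu$ bounded away from zero. Hence $\theta$ is continuous, $0<\theta\le1$, and $\theta(\mu)\to1$ as $\mu\to\infty$.

\begin{remark}[The function $\nu$]
\citet{Li19} display the customary numerical approximation
\[
\nu(\mu)\approx\frac{(2/\mu)(\Phi(\mu/2)-0.5)}{(\mu/2)\Phi(\mu/2)+\phi(\mu/2)}.
\]
The asymptotic equalities concern the exact function (\ref{eq:nu}). Their Appendix C quotes the series from \citet{Siegmund85}, but the factor $1/n$ is missing there.
\end{remark}

\subsection{Significance Level of the Offline Scan $B$-Statistic}

\begin{theorem}[Offline SL; \citealp{Li19}, Theorem 4.1]\label{thm:SL}
Under the Gaussian assumption, if $b\to\infty$ and $b^2/B_{\max}\to\gamma\in(0,\infty)$, then
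\begin{equation}\label{eq:SL}
\PP\Big\{\max_{2\le B\le B_{\max}}Z_B'>b\Big\}
\sim b\,e^{-b^2/2}\sum_{B=2}^{B_{\max}}\frac{2B-1}{2\sqrt{2\pi}\,B(B-1)}\,
\nu\bigg(b\sqrt{\frac{2B-1}{B(B-1)}}\bigg).
\end{equation}
\end{theorem}

Since $\Psi(b)\sim\phi(b)/b$, an equivalent form of (\ref{eq:SL}) is
\begin{equation}\label{eq:SL2}
\PP\Big\{\max_{2\le B\le B_{\max}}Z_B'>b\Big\}\sim\Psi(b)\sum_{B=2}^{B_{\max}}\theta(\mu_B),
\qquad \mu_B=b\sqrt{\frac{2B-1}{B(B-1)}}.
\end{equation}
We prove this in Appendix \ref{app:SL}. The proof also explains each term: $\theta(\mu_B)$ is the limiting chance that $Z_B'$ is the largest of all the statistics, given that it exceeds $b$.

\subsection{ARL of the Online Scan $B$-Statistic}

\begin{theorem}[Online ARL]\label{thm:ARL}
Fix $C>0$. Under the Gaussian assumption, as $b\to\infty$,
\begin{equation}\label{eq:ARL}
\EE[T]\sim\frac{e^{b^2/2}}{b}\bigg\{\frac{2B_0-1}{\sqrt{2\pi}\,B_0(B_0-1)}\,
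\nu\bigg(b\sqrt{\frac{2(2B_0-1)}{B_0(B_0-1)}}\bigg)\bigg\}^{-1},
\end{equation}
uniformly over $2\le B_0\le Cb^2$.
\end{theorem}

The case of fixed $B_0$ is Theorem 4.2 of \citet{Li19}. An equivalent form of (\ref{eq:ARL}) is
\begin{equation}\label{eq:ARL2}
\EE[T]\sim\frac{1}{\Psi(b)\,\theta(\lambda)},
\qquad \lambda=b\sqrt{\frac{2(2B_0-1)}{B_0(B_0-1)}}.
\end{equation}
For fixed $B_0$ the factor $\theta(\lambda)$ tends to one. It affects the limit when $B_0$ is of order $b^2$, which is why we include that range. The proof is in Appendix \ref{app:ARL}.

\section{THE GAUSSIAN ASSUMPTION}

\citet{Li19} state the Gaussian assumption in the text around their theorems, and they point out that the statistics themselves are skewed. One may ask whether the limits hold without the assumption. They do not, so it has to be read as a hypothesis of both theorems.

\begin{proposition}[Failure without the Gaussian assumption]\label{prop:fail}
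Let $P$ be uniform on $\{0,1\}$ and let $k$ be a Gaussian RBF kernel. For the statistics computed from the data, (\ref{eq:SL}) fails for every $\gamma$, and (\ref{eq:ARL}) fails for every fixed $B_0$.
\end{proposition}

The proof is in Appendix \ref{app:fail}. The proposition concerns the limit $b\to\infty$ and does not contradict the numerical accuracy reported at moderate thresholds.

\section{DISCUSSIONS}

The tail calculation uses only two properties of the correlations: the global bound (\ref{eq:H}) and the local limit (\ref{eq:loc}). It needs neither stationarity nor a Markov property, so one lemma serves both the offline and the online statistic. It applies equally to other one-parameter Gaussian scans with these two properties, such as moving sums. It does rely on the exact independence of Gaussian regression residuals. The change-of-measure method is designed to cover non-Gaussian fields as well, and our argument does not replace it there.

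\begin{thebibliography}{99}
\small

\bibitem[Abramson and Pitman(2011)]{Abramson11}
Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. \emph{Combinatorics, Probability and Computing} 20: 651--682.

\bibitem[Albin and Choi(2010)]{Albin10}
Albin, J. M. P. and Choi, H. (2010). A new proof of an old result by Pickands. \emph{Electronic Communications in Probability} 15: 339--345.

\bibitem[Arratia et~al.(1989)]{Arratia89}
Arratia, R., Goldstein, L., and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Annals of Probability} 17: 9--25.

\bibitem[Bisewski and Jasnovidov(2021)]{Bisewski21}
Bisewski, K. and Jasnovidov, G. (2021). On the speed of convergence of discrete Pickands constants to continuous ones. arXiv:2108.00756.

\bibitem[B\"ohm and Hackl(1990)]{Bohm90}
B\"ohm, W. and Hackl, P. (1990). Improved bounds for the average run length of control charts based on finite weighted sums. \emph{Annals of Statistics} 18: 1895--1899.

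\bibitem[Chernozhukov et~al.(2015)]{CCK15}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields} 162: 47--70.

\bibitem[Dieker and Yakir(2014)]{Dieker14}
Dieker, A. B. and Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. \emph{Bernoulli} 20: 1600--1619.

\bibitem[Gretton et~al.(2012)]{Gretton12}
Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B., and Smola, A. (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research} 13: 723--773.

\bibitem[Hsing et~al.(1996)]{Hsing96}
Hsing, T., H\"usler, J., and Reiss, R.-D. (1996). The extremes of a triangular array of normal random variables. \emph{Annals of Applied Probability} 6: 671--686.

\bibitem[Kabluchko(2007)]{Kabluchko07}
Kabluchko, Z. (2007). Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849.

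\bibitem[Kabluchko and Wang(2014)]{KW14}
Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. \emph{Stochastic Processes and their Applications} 124: 2824--2867.

\bibitem[Lai(1974)]{Lai74}
Lai, T. L. (1974). Control charts based on weighted sums. \emph{Annals of Statistics} 2: 134--147.

\bibitem[Li et~al.(2019)]{Li19}
Li, S., Xie, Y., Dai, H., and Song, L. (2019). Scan $B$-statistic for kernel change-point detection. \emph{Sequential Analysis} 38: 503--544. arXiv:1507.01279.

\bibitem[Pickands(1969)]{Pickands69}
Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Transactions of the American Mathematical Society} 145: 51--73.

\bibitem[Siegmund(1985)]{Siegmund85}
Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. New York: Springer.

\bibitem[Sparre Andersen(1954)]{Andersen54}
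Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Mathematica Scandinavica} 2: 195--223.

\bibitem[Spitzer(1956)]{Spitzer56}
Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society} 82: 323--339.

\bibitem[Taylor et~al.(2007)]{Taylor07}
Taylor, J. E., Worsley, K. J., and Gosselin, F. (2007). Maxima of discretely sampled random fields, with an application to `bubbles'. \emph{Biometrika} 94: 1--18.

\bibitem[Yakir(2013)]{Yakir13}
Yakir, B. (2013). \emph{Extremes in Random Fields: A Theory and Its Applications}. Chichester: Wiley.

\bibitem[Zaremba et~al.(2013)]{Zaremba13}
Zaremba, W., Gretton, A., and Blaschko, M. (2013). $B$-test: a non-parametric, low variance kernel two-sample test. \emph{Advances in Neural Information Processing Systems} 26.

\end{thebibliography}

\appendix

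\section{COVARIANCE CALCULATION}\label{app:cov}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
The vectors $W_j=(x_{1,j},\dots,x_{N,j},y_j)$ are {\it i.i.d.}, and $H_{jl}$ is a symmetric function of $W_j$ and $W_l$. With $\bar k(x)=\int k(x,x')\,dP(x')$, we have
\[
\EE[h(x,x',y,y')\mid x,y]=\bar k(x)+\bar k(y)-\bar k(x)-\bar k(y)=0,
\]
so $\EE[H_{jl}\mid W_j]=0$. Two terms $H_{jl}$ and $H_{jl'}$ with $l\ne l'$ are independent given $W_j$, and terms with no common index are independent. Thus the $H_{jl}$, $j<l$, are centered and uncorrelated, with variance $\sigma^2$. Counting common pairs gives
\[
\Var[Z(J)]=\sigma^2\binom{|J|}{2}^{-1},
\qquad
\Cov(Z'(J),Z'(K))=\binom{|J\cap K|}{2}\bigg/\sqrt{\binom{|J|}{2}\binom{|K|}{2}}.
\]
Nested sets give (\ref{eq:covoff}). Two windows of length $B_0$ at lag $j$ share $(B_0-j)_+$ indices, which gives (\ref{eq:covon}).
\end{proof}

\section{PROOF OF THEOREM \ref{thm:SL}}\label{app:SL}

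The first three steps serve both theorems, so we use a common setting. Let $b\to\infty$ along a sequence. For each $b$, let $I$ be an interval of integers and let $(V_s)_{s\in I}$ be a centered Gaussian vector with unit variances and correlations $r_{s,t}$. Assume that, for some $m=m(b)\ge1$ and a constant $C$,
\begin{equation}\label{eq:H}
0\le r_{s,t}\le\Big(1-\frac{|s-t|}{m}\Big)_+,\qquad m\le Cb^2,\qquad |I|\le b^3 .
\end{equation}

\subsection{Step One: Split at the Maximum}

For $t\in I$, define
\[
p_t=\PP\{V_s\le V_t\text{ for all }s\in I\mid V_t>b\}.
\]
Since $r_{s,t}<1$ for $s\ne t$, ties have probability zero. Hence
\begin{equation}\label{eq:split}
\PP\Big\{\max_{t\in I}V_t>b\Big\}=\Psi(b)\sum_{t\in I}p_t .
\end{equation}

Fix $t$ and let $R_s=V_s-r_{s,t}V_t$. The Gaussian vector $(R_s)$ is uncorrelated with $V_t$, hence independent of it. Moreover $\Var[R_s]=1-r_{s,t}^2$ and
\begin{equation}\label{eq:reg}
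V_s-V_t=R_s-(1-r_{s,t})V_t .
\end{equation}
For $s\neq t$ it follows that
\[
\PP\{V_s>V_t\mid V_t>b\}\le\PP\{R_s>(1-r_{s,t})b\}
=\Psi\bigg(b\sqrt{\frac{1-r_{s,t}}{1+r_{s,t}}}\bigg)\le e^{-b^2(1-r_{s,t})/4}.
\]
For an integer $L\ge0$, define $p_{t,L}$ like $p_t$, but using only those $s\in I$ with $|s-t|\le L$. By (\ref{eq:H}) and the union bound,
\begin{equation}\label{eq:union}
0\le p_{t,L}-p_t\le2\sum_{j>L}e^{-jb^2/(4m)}+b^3e^{-b^2/4}.
\end{equation}

\subsection{Step Two: Split Again to Find the Constant}

Let $S_0=0$, and let $(S_j)_{j\ge0}$ and $(S_{-j})_{j\ge0}$ be independent random walks with standard normal increments.

\begin{lemma}[Random walk below a line]\label{lem:walk}
For $a>0$, let $G(a)=\PP\{S_n\le an\text{ for all }n\ge1\}$. Then
\[
G(a)=\exp\Big\{-\sum_{n=1}^\infty\frac{\Psi(a\sqrt n)}{n}\Big\}.
\]
In particular, $G(\mu/2)^2=\theta(\mu)$.
\end{lemma}

\begin{proof}
The running means $S_n/n$ are almost surely distinct and tend to zero. So if their supremum exceeds $a$, it is attained at exactly one $n$. Given $S_n/n=x>0$, it is attained at $n$ if and only if
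\begin{enumerate}
\item[(i)] $D_j:=S_j-jS_n/n\le0$ for $0\le j<n$, and
\item[(ii)] $S_{n+j}-S_n\le jx$ for all $j\ge1$.
\end{enumerate}
The vector $(D_j)$, the sum $S_n$ and the increments after time $n$ are jointly Gaussian and mutually uncorrelated, hence independent. Event (ii) has probability $G(x)$.

Event (i) says that $D_0=0$ is the largest of $D_0,\dots,D_{n-1}$, which are almost surely distinct. Shifting the first $n$ increments cyclically by $l$ places preserves their law and turns $D_j$ into $D_{j+l}-D_l$, with indices modulo $n$. So each $D_l$ is equally likely to be the largest, and (i) has probability $1/n$.

The density of $S_n/n$ is $\sqrt n\,\phi(x\sqrt n)$. Summing over $n$, we obtain
\[
1-G(a)=\int_a^\infty g(x)G(x)\,dx,
\qquad g(x)=\sum_{n=1}^\infty\frac{\phi(x\sqrt n)}{\sqrt n}.
\]
The function $g$ is continuous on $(0,\infty)$, and $\int_a^\infty g=\sum_n\Psi(a\sqrt n)/n<\infty$. The equation therefore shows that $G$ is continuous with $G(\infty)=1$, and then that $G'=gG$. Hence $G(a)=\exp(-\int_a^\infty g)$.
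\end{proof}

\subsection{Step Three: Find the Limit of One Term}

\begin{lemma}[Chance of being the maximum]\label{lem:local}
Assume (\ref{eq:H}). Let $t=t(b)\in I$ be an index whose distance from both ends of $I$ tends to infinity. Suppose that, for some $\mu\in(0,\infty)$ and all fixed integers $i,j$,
\begin{equation}\label{eq:loc}
b^2(1-r_{t+i,t+j})\to\mu^2|i-j|/2 .
\end{equation}
Then $p_t\to\theta(\mu)$.
\end{lemma}

\begin{proof}
Fix $L\ge1$. By (\ref{eq:loc}),
\[
\Var[bR_{t+i}-bR_{t+j}]=2b^2(1-r_{t+i,t+j})-b^2(r_{t+i,t}-r_{t+j,t})^2\to\mu^2|i-j|,
\]
because the subtracted term is $O(b^{-2})$. Since $R_t=0$, these variances determine the covariances. Thus $(bR_{t+j})_{|j|\le L}$ converges in law to $(\mu S_j)_{|j|\le L}$.

Now condition on $V_t>b$. This does not change the law of $(R_s)$. It makes $V_t/b\to1$ in probability, since $\Psi((1+\epsilon)b)/\Psi(b)\to0$ for each $\epsilon>0$. By (\ref{eq:reg}) and Slutsky's lemma,
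\[
b(V_{t+j}-V_t)=bR_{t+j}-b^2(1-r_{t+j,t})\frac{V_t}{b}
\ \xrightarrow{\ d\ }\ \mu S_j-\frac{\mu^2|j|}{2},
\]
jointly for $0<|j|\le L$. No coordinate of the limit has an atom at zero, and the two sides of the walk are independent. Therefore
\[
p_{t,L}\to\PP\{S_j\le\mu j/2\text{ for }1\le j\le L\}^2 .
\]
By (\ref{eq:union}), $\limsup_{b}|p_{t,L}-p_t|\le2\sum_{j>L}e^{-j/(4C)}$. Letting $L\to\infty$ gives $p_t\to G(\mu/2)^2=\theta(\mu)$.
\end{proof}

\subsection{Step Four: Sum over Block Sizes}

Take $m=B_{\max}$, $I=\{2,\dots,m\}$ and $V_B=Z_B'$. For $u\le v$, the correlation (\ref{eq:covoff}) is the geometric mean of $(u-1)/(v-1)$ and $u/v$. Hence
\begin{equation}\label{eq:sand}
\frac{v-u}{v}\le1-r_{u,v}\le\frac{v-u}{v-1}.
\end{equation}
The left inequality and $b^2/m\to\gamma$ give (\ref{eq:H}) for large $b$, with $C=2/\gamma$.

Fix $x\in(0,1)$ and let $t=\lceil xm\rceil$. By (\ref{eq:sand}), condition (\ref{eq:loc}) holds with $\mu=\sqrt{2\gamma/x}$, which is also the limit of $\mu_t$. So both $p_t$ and $\theta(\mu_t)$ tend to $\theta(\sqrt{2\gamma/x})$. Both lie in $[0,1]$. By bounded convergence,
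\[
\frac1m\sum_{B=2}^m p_B=\int_{1/m}^1p_{\lceil xm\rceil}\,dx
\qquad\text{and}\qquad
\frac1m\sum_{B=2}^m\theta(\mu_B)=\int_{1/m}^1\theta(\mu_{\lceil xm\rceil})\,dx
\]
have the same limit $\int_0^1\theta(\sqrt{2\gamma/x})\,dx$, which is positive. Together with (\ref{eq:split}), this proves (\ref{eq:SL2}). \qed

\section{PROOF OF THEOREM \ref{thm:ARL}}\label{app:ARL}

Take $m=B_0$, $V_t=Z'_{B_0,t}$ and $I=\{1,\dots,n\}$ with $n=\lfloor b^3\rfloor$. Then (\ref{eq:H}) holds by (\ref{eq:covon}), and $m\le n$ for large $b$. Let $q=\PP\{\max_{t\in I}V_t>b\}$.

\begin{lemma}[Bounds on the ARL]\label{lem:arl}
If $m\le n$, then $n(1-2q)\le q\,\EE[T]\le n+m$.
\end{lemma}

\begin{proof}
The Gaussian sequence $(V_t)_{t\ge1}$ is stationary, and stretches of it at distance at least $m$ from one another are independent.

Cut time into periods of length $n+m$. The first $n$ times of each period contain an exceedance of $b$ with probability $q$, independently across periods. So $T$ is at most $n+m$ times a geometric variable with mean $1/q$. This gives the upper bound and shows that $T<\infty$ almost surely.

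For $l\ge0$, the event $\{ln<T\le(l+1)n\}$ requires both that $T>(l-1)n$ and that there is an exceedance in $(ln,(l+1)n]$. These two events are independent. Summing over $l$ gives
\[
1\le q\sum_{l\ge0}\PP\{T>(l-1)n\}\le q\,(2+\EE[T]/n),
\]
which is the lower bound.
\end{proof}

Since $m/n\to0$ and $q\le n\Psi(b)\to0$, Lemma \ref{lem:arl} and (\ref{eq:split}) give
\[
\EE[T]\sim\frac nq=\frac{1}{\Psi(b)\,\bar p},
\qquad \bar p=\frac1n\sum_{t=1}^np_t .
\]
It remains to show that $\bar p\sim\theta(\lambda)$ along every sequence with $b\to\infty$ and $2\le m\le Cb^2$. Passing to a subsequence, we may assume that $b^2/m\to\gamma\in(0,\infty]$.

Suppose that $\gamma=\infty$, as is the case for fixed $B_0$. Since $p_{t,0}=1$, the bound (\ref{eq:union}) with $L=0$ gives $\bar p\to1$. Also $\lambda^2\ge4b^2/m\to\infty$, so $\theta(\lambda)\to1$.

Suppose that $\gamma<\infty$. Then $m\to\infty$, and (\ref{eq:covon}) gives (\ref{eq:loc}) with $\mu=2\sqrt\gamma$, which is also the limit of $\lambda$. By Lemma \ref{lem:local}, $p_{\lceil xn\rceil}\to\theta(\mu)$ for each $x\in(0,1)$. Bounded convergence gives $\bar p\to\theta(\mu)>0$, and $\theta(\lambda)$ has the same limit. This proves (\ref{eq:ARL2}). \qed

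\section{PROOF OF PROPOSITION \ref{prop:fail}}\label{app:fail}

On $\{0,1\}$ the kernel equals $1-c(x-x')^2$, where $c=1-k(0,1)>0$. Hence $h(x,x',y,y')=2c(x-y)(x'-y')$. The factor $2c$ cancels on standardizing, so we drop it. Then $|Z(J)|\le1$ and $0<\sigma\le1$.

In the online case, $Z'_{B_0,t}\le\binom{B_0}{2}^{1/2}/\sigma$ for all $t$. So $T=\infty$ once $b$ is large, and (\ref{eq:ARL}) fails.

In the offline case, write $m=B_{\max}$ and $Z=Z(\{1,\dots,m\})$, and fix $0<\epsilon<\min\{1/2,\gamma/4\}$. Let $\mathbb Q$ be the law of the data when each of $y_1,\dots,y_m$ equals one with probability $1/2+\epsilon$, everything else being unchanged. Under $\mathbb Q$ the mean of $Z$ is $\epsilon^2$. Since $Z\le1$, the event $A=\{Z>\epsilon^2/2\}$ has $\mathbb Q(A)\ge\epsilon^2/2$. On $A$ we have $Z_m'\ge\binom m2^{1/2}\epsilon^2/2$, which exceeds $b$ for large $m$ because $b=O(\sqrt m)$. Finally, $d\mathbb Q/d\PP\le(1+2\epsilon)^m\le e^{2\epsilon m}$. Thus, for large $m$,
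\[
\PP\Big\{\max_{2\le B\le m}Z_B'>b\Big\}\ge\PP(A)\ge\frac{\epsilon^2}{2}\,e^{-2\epsilon m}.
\]
The right side of (\ref{eq:SL2}) is at most $me^{-b^2/2}=e^{-(\gamma/2+o(1))m}$. Since $2\epsilon<\gamma/2$, the relation (\ref{eq:SL}) fails. \qed

\end{document}
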